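# Universal Lower Bounds for Edgeworth-Type Expansions of Neural Network Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edgeworth expansions of order $4m-1$ approximate the output of a random neural network of width $n$ with total variation error $O(n^{-m})$. We determine how small this error can be made when the network, its $d\ge2$ inputs, the reference covariance and all coefficients of the expansion are chosen freely. For a scalar output with Gaussian output weights and no output bias, the least error is $\prod_{j<m}\frac{d+j}{n+d+j}$ for all $n,d,m$, up to absolute factors on the error and on the width. The lower bound holds for every measurable activation and every depth, without moment assumptions. For fixed $d$ and $m$ we also find the exact constant as $n\to\infty$, and construct a network attaining it. As an application, we show that the known rate for Bayesian posteriors with Edgeworth priors cannot be improved at the same degree.

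**Keywords:** Edgeworth expansion; Neural networks; Total variation distance; Best $L^1$ approximation; Anti-concentration.

**AMS classification:** 60F05, 60E15, 41A50, 68T07

## 1 Introduction

A randomly initialized neural network becomes Gaussian as its width $n$ diverges [10]. At finitely many inputs, the total variation distance from the limit is of order $1/n$ [4, 5]. Better approximations are obtained by multiplying the Gaussian density by a polynomial built from the cumulants of the network [2, 6]. Nica and Ortmann [11] prove an error $O(n^{-2})$ for a quartic correction. Celli [3] proves an error $O(n^{-m})$ for a polynomial of degree at most $4m-1$, for every $m$.

Celli also gives a lower bound of order $n^{-m}$, following a method of [5]. It concerns one polynomial and one reference Gaussian, whose covariance is that of the output. Its constant comes from $\operatorname{Var}(\sigma(G)^2)$, where $\sigma$ is the activation and $G$ is a limiting pre-activation at a single input. This variance can be arbitrarily small. In fact, for $\sigma=\operatorname{sgn}$ the output at one input is exactly Gaussian at every width. Wolinski and Arbel [16] construct other pairs of weight laws and activations with Gaussian pre-activations.

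It is therefore conceivable that a better polynomial, or an activation tuned to the width, could improve the bounds of [3] by an arbitrary amount. We show that two inputs already prevent this, and we find the best possible error. In particular:

- If $m+d\le n$, the best error at degree $4m-1$ is $\big(\Theta(1)\,(m+d)/n\big)^m$.
- Every network is at distance at least $c\min(1,d/n)$ from every nondegenerate centered Gaussian law.
- If $d\ge n$, a small error requires a degree of order at least $d/n$.

Among related results, Li and Woodruff [8] give dimension-dependent bounds for the Gaussian approximation of linear networks. Zhang [17] studies the choice of architecture and its effect on finite-width errors in correlation functions. Letac and Massam [7] find the best $L^2$ approximation of a scale mixture by one Gaussian. We know of no earlier total variation lower bound that is uniform over activations and polynomial corrections.

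The proof has two parts. First, we use Markov's classical method for best $L^1$ approximation (see [1]) to build a test function that annihilates all polynomial corrections and has nonnegative mean under every centered Gaussian law. This reduces the problem to the fluctuations of the conditional variance in a random direction. Second, we show that conditionally independent neurons cannot suppress these fluctuations at any scale.

### 1.1 Structure of the paper

Section 2 defines the networks and the approximation problem. Section 3 states the main theorems, and Section 4 treats posterior distributions. Appendices A, B and C prove Theorems 1, 2 and 3. Two estimates used in Appendix B are established in Appendix D.

## 2 Technical setup

### 2.1 Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $(x)_j=x(x+1)\cdots(x+j-1)$. For $K$ positive definite, $\phi_K$ is the density of $\mathcal N(0,K)$. Throughout, $N\sim\mathcal N(0,I_d)$ and $U$ is uniform on the unit sphere of $\mathbb R^d$. They are independent of each other and of the network.

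The law of $Z$ is $P_Z$. For finite signed measures we set
$$\|\nu\|=\sup_{|f|\le1}\Big|\int f\,d\nu\Big|,\qquad d_{TV}(\nu,\nu')=\tfrac12\|\nu-\nu'\|.$$

### 2.2 Neural networks and conditionally Gaussian vectors

Consider the fully connected network
$$z_i^{(\ell)}(x)=b_i^{(\ell)}+\frac1{\sqrt{n_{\ell-1}}}\sum_{j=1}^{n_{\ell-1}}W_{ij}^{(\ell)}\sigma\big(z_j^{(\ell-1)}(x)\big),\qquad \ell=1,\dots,L+1,$$
where $L\ge1$, $\sigma$ is Borel, and $\sigma(z_j^{(0)}(x))$ is read as $x_j$. Let $n=n_L$ be the last hidden width, and fix inputs $x^{(1)},\dots,x^{(d)}$.

**Assumption 1.** Different layers have independent parameters. The rows $(b_i^{(L)},W^{(L)}_{i\,\cdot})$, $i\le n$, are i.i.d. The output weights are i.i.d. $\mathcal N(0,C_W)$.

**Definition 1.** The class $\mathcal Z(n,d)$ consists of the vectors
$$Z=\frac1{\sqrt n}\sum_{j=1}^nW_jX_j,$$
where the *features* $X_1,\dots,X_n\in\mathbb R^d$ are i.i.d. conditionally on some $\sigma$-field, and the $W_j$ are i.i.d. standard Gaussians independent of the features.

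Under Assumption 1, a scalar output without output bias belongs to $\mathcal Z(n,d)$. Indeed, take $X_j=\sqrt{C_W}\,(\sigma(z_j^{(L)}(x^{(i)})))_{i\le d}$ and condition on the first $L-1$ layers.

We call $Z$ *conditionally Gaussian* if it has the law of $\sqrt A\,N$, with $A$ a random positive semidefinite matrix independent of $N$. No integrability is required. In Definition 1, $A=\frac1n\sum_jX_jX_j^T$.

### 2.3 Polynomial corrections

Let $\mathcal P_m$ be the space of real polynomials of degree at most $4m-1$. Define
$$\mathcal E_m(Z,K)=\inf_{p\in\mathcal P_m}d_{TV}(P_Z,p\,\phi_K),\qquad \mathcal E_m(Z)=\inf_{K\succ0}\mathcal E_m(Z,K),$$
$$\mathcal E^*(n,d,m)=\inf_{Z\in\mathcal Z(n,d)}\mathcal E_m(Z).$$
The Edgeworth measure $\gamma_{Z,G,m}$ of [3] is one of the measures $p\,\phi_K$. We do not require total mass one. Imposing it, by adding a constant to $p$, at most doubles the error.

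Our constants involve a one-dimensional extremal problem:
$$\tau_{m,d}=\min\big\{\mathbb E|\omega(|N|^2)|:\ \omega\text{ a monic polynomial of degree }2m\big\}.$$
Fix a minimizer $\omega$, and set
$$h=\operatorname{sgn}\omega,\qquad g(a)=\mathbb E\,h(a|N|^2),\quad a\ge0. \tag{2.1}$$
Lemma 1 below shows that $\omega$ has $2m$ distinct positive roots $y_1,\dots,y_{2m}$, and that $g$ is nonnegative and vanishes only at $a=1$.

## 3 Our contribution

The first result concerns arbitrary conditionally Gaussian vectors.

**Theorem 1.** *Let $Z$ be conditionally Gaussian in $\mathbb R^d$, $d\ge1$, with conditional covariance $A$. For $K\succ0$ put $V=U^TK^{-1/2}AK^{-1/2}U$. Then*
$$\mathcal E_m(Z,K)\ge\tfrac12\,\mathbb E\,g(V).$$
*Equality holds if the law of $K^{-1/2}Z$ is orthogonally invariant, and hence always when $d=1$.*

In the invariant case, an optimal approximation interpolates the density of $Z$ on the $2m$ ellipsoids $x^TK^{-1}x=y_i$.

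For the main theorem, define
$$R_{m,d}(s)=\prod_{j=0}^{m-1}\frac{d+j}{s+d+j}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $d\ge2$ and $m\ge1$,*
$$c\,R_{m,d}(Cn)\le\mathcal E^*(n,d,m)\le2\,R_{m,d}(cn).$$
*The upper bound is achieved by a linear Gaussian network with one hidden layer.*

**Remark 1.** Since $\max(d^m,m!)\le(d)_m\le(m+d)^m$, Theorem 2 gives
$$\Big(c\,\frac{m+d}n\Big)^m\le\mathcal E^*(n,d,m)\le\Big(C\,\frac{m+d}n\Big)^m\qquad\text{if }m+d\le n.$$
For many inputs it gives
$$c\,e^{-Cmn/d}\le\mathcal E^*(n,d,m)\le2e^{-cmn/d}\qquad\text{if }m,n\le d.$$
For fixed $n$ and $d$, the error is at least a constant times $m^{-Cn}$. Thus no sequence of polynomial corrections converges faster than a power of the degree.

For fixed order and fixed number of inputs, we identify the best constant.

**Theorem 3.** *For $d\ge2$ and $m\ge1$,*
$$\lim_{n\to\infty}n^m\,\mathcal E^*(n,d,m)=\frac{\tau_{m,d}}{2\,m!}\left(\frac{d-1}{4(d+2)}\right)^m. \tag{3.1}$$
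*This limit is attained by features uniform on a sphere. Such features are produced by a network with one hidden layer, Gaussian weights, no biases, and a bounded activation depending only on $d$.*

*The limit is unchanged if, for each $n$, the infimum is restricted to one-hidden-layer Gaussian networks with a smooth compactly supported activation and linearly independent inputs.*

**Example 1.** For $d=2$ there is an analytic extremal activation. Let $\Phi$ be the standard normal distribution function, take the scalar inputs $1$ and $-1$, and set
$$\sigma(w)=\cos\big(\pi\Phi(w)-\pi/4\big).$$
Then $\sigma(-w)=\sin(\pi\Phi(w)-\pi/4)$. The features are uniform on a half circle, which gives the same output law as the full circle.

For $m=1$, the relations (A.1) below read $e^{-s_1}-e^{-s_2}=\frac12$ and $s_1e^{-s_1}=s_2e^{-s_2}$, where $s_i=y_i/2$. Numerically, $\tau_{1,2}\approx3.34$ and the limit (3.1) is about $0.104$.

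**Remark 2 (biases and several outputs).** A surjective linear map $T$ sends $p\,\phi_K$ to $\tilde p\,\phi_{TKT^T}$ with $\deg\tilde p\le\deg p$. Hence $\mathcal E_m(Z)\ge\mathcal E_m(TZ)$. Projecting onto one output neuron extends our lower bounds to any number of outputs. Taking differences between inputs removes an output bias, so with such a bias they hold with $d-1$ in place of $d$, for $d\ge3$. We do not determine the sharp dependence on the number of outputs.

**Remark 3 (the hypotheses are needed).** Each of the following networks has an exactly Gaussian output:

- one input and $\sigma=\operatorname{sgn}$;
- a shallow linear network whose hidden weight matrix has orthonormal columns, so that its rows are not i.i.d.;
- a shallow linear network with Gaussian hidden weights and random signs as output weights.

## 4 Bayesian supervised learning

Given a prior $\nu$ and a likelihood $\mathcal L$ with $\int\mathcal L\,d\nu\ne0$, let $\nu^{\mathcal L}=\mathcal L\nu/\int\mathcal L\,d\nu$ be the posterior. Theorem 4 of [3] bounds the posterior error of the Edgeworth prior by $O(n^{-m})$. The next result gives a matching lower bound for all polynomial corrections of that degree.

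**Theorem 4.** *Let $Z_n$ be outputs of networks satisfying Assumption 1, with a fixed number of outputs and $d\ge2$ inputs ($d\ge3$ if there is an output bias). Suppose that, for a fixed $K\succ0$,*
$$\mathcal E_{m+1}(Z_n,K)=o(n^{-m}). \tag{4.1}$$
*Let $\mathcal L\ge0$ be bounded and continuous, with $\mathbb E\mathcal L(Z_n)>0$. Then there is $D>0$ such that, for all large $n$ and all $p\in\mathcal P_m$ with $\int\mathcal Lp\,\phi_K\neq0$,*
$$d_{TV}\big(P_{Z_n}^{\mathcal L},(p\,\phi_K)^{\mathcal L}\big)\ge D\,n^{-m}.$$

For the networks covered by Theorem 3 of [3], that theorem bounds the left side of (4.1) by $O(n^{-m-1})$, with $K$ the infinite-width covariance. So (4.1) holds for them.

*Proof.* Normalize so that $\mathcal L\le1$. The difference of the posteriors is $\mathcal L\cdot(P_{Z_n}-\tilde p\,\phi_K)/\mathbb E\mathcal L(Z_n)$, where $\tilde p$ is a multiple of $p$. Choose $q_n\in\mathcal P_{m+1}$ with $\|P_{Z_n}-q_n\phi_K\|=o(n^{-m})$.

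Since $\mathcal L$ is positive on an open set, both $\|\mathcal Lq\,\phi_K\|$ and $\|q\,\phi_K\|$ are norms on the finite-dimensional space $\mathcal P_{m+1}$. Hence, for some $D'>0$ and uniformly in $p$,
$$\|\mathcal L\cdot(P_{Z_n}-\tilde p\,\phi_K)\|\ge D'\|(q_n-\tilde p)\phi_K\|-o(n^{-m})\ge2D'\mathcal E_m(Z_n)-o(n^{-m}).$$
Theorem 2 and Remark 2 finish the proof. ∎

## Appendix A. Proof of Theorem 1

Write $k=2m$ and $Y=|N|^2$.

**Lemma 1.** *The polynomial $\omega$ has $k$ distinct positive roots, and*
$$\mathbb E[h(Y)Y^j]=0,\qquad 0\le j<k. \tag{A.1}$$
*For each $a\ge0$ there is a polynomial $p_a$ of degree less than $k$, with coefficients bounded and measurable in $a$, such that*
$$\big\|\mathcal N(0,aI_d)-p_a(|x|^2)\phi_{I_d}\big\|=g(a). \tag{A.2}$$
*The function $g$ is continuous, positive for $a\neq1$, and tends to $1$ at $0$ and at $\infty$. Finally,*
$$g(a)=\kappa(a-1)^{k}+O_{m,d}\big(|a-1|^{k+1}\big)\quad\text{for all }a\ge0,\qquad\kappa=\frac{\tau_{m,d}}{2^kk!}. \tag{A.3}$$

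*Proof.* Differentiating $\mathbb E|\omega(Y)+\varepsilon Y^j|$ at its minimum $\varepsilon=0$ gives (A.1). If $\omega$ had fewer than $k$ sign changes on $(0,\infty)$, a polynomial of degree less than $k$ would have the same sign as $\omega$ almost everywhere there. This contradicts (A.1). Thus there are $k$ distinct positive roots. Since $k$ is even, $h=1$ near $0$ and near $\infty$. Continuity and the two limits of $g$ follow by dominated convergence.

Take $p_0=0$. For $a>0$ we have $\phi_{aI_d}(x)=w_a(|x|^2)\phi_{I_d}(x)$, where
$$w_a(y)=a^{-d/2}\exp\Big(\frac{a-1}{2a}\,y\Big).$$
Let $p_a$ interpolate $w_a$ at $y_1,\dots,y_k$. Its coefficients are bounded in $a$, because each $w_a(y_i)$ is. The interpolation remainder is
$$w_a(y)-p_a(y)=\frac{w_a^{(k)}(y')}{k!}\,\omega(y)$$
for some intermediate point $y'$. As $k$ is even, $w_a^{(k)}\ge0$, with strict inequality if $a\ne1$. Using (A.1),
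$$\mathbb E|w_a(Y)-p_a(Y)|=\mathbb E\big[h(Y)(w_a(Y)-p_a(Y))\big]=\mathbb E[h(Y)w_a(Y)]=g(a).$$
This proves (A.2) and positivity.

For $a$ near $1$, expand the exponential in $\mathbb E[h(Y)w_a(Y)]$. Terms of degree less than $k$ vanish, and $\mathbb E[h(Y)Y^k]=\mathbb E[h(Y)\omega(Y)]=\tau_{m,d}$. This gives (A.3) near $1$. Elsewhere it follows from $|g|\le1$. ∎

**Proof of the lower bound.** After a linear change of variables, assume $K=I_d$. The spherical average of $p\in\mathcal P_m$ is a polynomial in $|x|^2$ of degree less than $k$. By (A.1),
$$\int h(|x|^2)\,p(x)\,\phi_{I_d}(x)\,dx=0.$$
On the other hand, $|Z|^2$ has the law of $N^TAN$. The length and direction of $N$ are independent, so this is the law of $VY$. Hence $\mathbb E\,h(|Z|^2)=\mathbb E\,g(V)$, and the bound follows.

**Proof of equality.** If $Z$ is orthogonally invariant, it has the law of $\sqrt V N$, since both vectors are invariant and their lengths have the same law. Put $p(x)=\mathbb E\,p_V(|x|^2)$. Then $p\in\mathcal P_m$, and averaging (A.2) gives $\|P_Z-p\,\phi_{I_d}\|\le\mathbb E\,g(V)$. ∎

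## Appendix B. Proof of Theorem 2

We measure the distance of a variance from $1$ by
$$\lambda(a)=\log\frac{(1+a)^2}{4a},\qquad\lambda(0)=\infty.$$
Let $S$ be independent of everything else, with $1-e^{-S}\sim\operatorname{Beta}(m,d)$. Let $G(x)=\mathbb P(S\le x)$. The beta integral gives
$$\mathbb E\,e^{-sS}=R_{m,d}(s). \tag{B.1}$$
The following two lemmas are proved in Appendix D.

**Lemma 2.** *For all $d\ge2$, $m\ge1$ and $a\ge0$,*
$$c\,G(c\lambda(a))\le g(a)\le2\,G(C\lambda(a)).$$

**Lemma 3.** *Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, $d\ge2$, with any law, and let $V=\frac1n\sum_j\langle U,X_j\rangle^2$. Then*
$$\mathbb P(\lambda(V)\ge x)\ge c\,e^{-Cnx},\qquad x\ge0.$$

### B.1 Lower bound

Fix $Z\in\mathcal Z(n,d)$ and $K\succ0$. Apply Lemma 3 conditionally to the vectors $K^{-1/2}X_j$. With Theorem 1, Lemma 2 and (B.1), this yields
$$\mathcal E_m(Z,K)\ge c\,\mathbb P\big(\lambda(V)\ge CS\big)\ge c\,\mathbb E\,e^{-CnS}=c\,R_{m,d}(Cn).$$

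### B.2 Upper bound

Take $L=1$, $\sigma(x)=x$, standard Gaussian weights, no biases, and inputs $\sqrt d\,e_1,\dots,\sqrt d\,e_d\in\mathbb R^d$. The features are standard Gaussian vectors. Thus $Z$ is orthogonally invariant and, for $K=I_d$, we have $V\sim\chi_n^2/n$.

Chernoff's bound for either tail of $V$ at $a$ is $\exp(-\frac n2(a-1-\log a))$. Moreover,
$$\lambda(a)=2\log\frac{1+a}2-\log a\le a-1-\log a.$$
Hence $\mathbb P(\lambda(V)\ge x)\le2e^{-nx/2}$. The equality case of Theorem 1 and Lemma 2 give
$$\mathcal E_m(Z,I_d)\le\mathbb P\big(C\lambda(V)\ge S\big)\le2R_{m,d}\big(n/(2C)\big).\qquad∎$$

## Appendix C. Proof of Theorem 3

Here $d$ and $m$ are fixed. Put
$$v_d=\frac{3d}{d+2}-1=\frac{2(d-1)}{d+2}.$$
The right side of (3.1) equals $\frac12\kappa\,(2m-1)!!\,v_d^m$.

### C.1 Upper bound

Let the features be i.i.d. and uniform on the sphere of radius $\sqrt d$, and take $K=I_d$. Then $V-1$ is an average of $n$ bounded, centered, i.i.d. variables with variance $v_d$. Therefore
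$$n^m\,\mathbb E(V-1)^{2m}\to(2m-1)!!\,v_d^m,\qquad\mathbb E|V-1|^{2m+1}=O(n^{-m-1/2}).$$
By (A.3) and the equality case of Theorem 1, $n^m\mathcal E_m(Z,I_d)$ converges to the right side of (3.1).

We now produce these features with a scalar activation. For $w\sim\mathcal N(0,1)$, write $|w|=2^{J+\theta}$ with $J\in\mathbb Z$ and $\theta\in[0,1)$. Let $\nu_l$ be the law of $\theta$ given $J\equiv l\pmod d$. These $d$ measures have no atoms. By Lyapunov's convexity theorem [13, Theorem 5.5], every Borel set can be split into two parts of equal measure under all $\nu_l$ simultaneously.

Repeated splitting gives binary digits that are independent and fair under every $\nu_l$. Hence there is a Borel map $f:[0,1)\to\sqrt d\,\mathbb S^{d-1}$ whose law is uniform under every $\nu_l$. Index its coordinates modulo $d$, and define
$$\sigma(\pm2^{j+\theta})=f_j(\theta)\quad(j\in\mathbb Z,\ 0\le\theta<1),\qquad\sigma(0)=0.$$
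At the scalar inputs $2,4,\dots,2^d$, the feature vector is $(f_{J+i}(\theta))_{i\le d}$. Given $J$ modulo $d$, this is a fixed permutation of a uniform vector. It is therefore uniform.

For the last assertion of the theorem, fix $n\ge d$, so that $A$ is almost surely invertible. Approximate $\sigma$ almost everywhere by smooth compactly supported functions. Then place the inputs on an axis of $\mathbb R^d$, rescaled by $\sqrt d$, and perturb them to be linearly independent. The resulting conditional covariances approximate $A$ in probability. The map $A\mapsto\mathcal N(0,A)$ is continuous in total variation at invertible matrices, so the output laws approximate $P_Z$ in total variation. Finally, $\mathcal E_m$ is $1$-Lipschitz for that distance.

### C.2 Lower bound

For each $n$, let the features be i.i.d. with an arbitrary law depending on $n$. Put $A=\frac1n\sum_jX_jX_j^T$ and $V=U^TAU$. By Theorem 1, conditioning, and absorbing $K^{-1/2}$ into the features, it suffices to prove
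$$\liminf_n n^m\,\mathbb E\,g(V)\ge\kappa\,(2m-1)!!\,v_d^m. \tag{C.1}$$
Pass to a subsequence realizing the lower limit, which we may assume finite.

**Step 1: tightness.** By Lemma 1, $g(a)$ is at least a positive constant times $\min(1,|a-1|^{2m})$. Thus $\sqrt n(V-1)$ is tight.

Let $B$ be symmetric, with a unit eigenvector $e$ for an eigenvalue of largest modulus. Then $|U^TBU|\ge\frac12\|B\|_{op}$ whenever $\langle U,e\rangle^2\ge\frac34$. This event has a positive probability depending only on $d$. Hence $\sqrt n(A-I_d)$ is tight.

**Step 2: a limiting feature law.** Let $\xi_j=|X_j|^2$. Since $n^{-1/2}\sum_j(\xi_j-d)$ is tight, its characteristic function has squared modulus at least $\frac12$ on a fixed interval $[0,\theta_0]$. On that interval,
$$n\,\mathbb E\big[1-\cos\big(\theta(\xi_1-\xi_2)/\sqrt n\big)\big]\le\log2.$$
Integrate in $\theta$ and use $1-\frac{\sin x}x\ge c\min(x^2,1)$. This gives $\mathbb E\min((\xi_1-\xi_2)^2,n)=O(1)$.

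Also $\mathbb P(\xi_2\le4d)\ge\frac12$ for large $n$. Otherwise, along a subsequence, at least a third of the $\xi_j$ would exceed $4d$ with probability tending to one, contradicting $\operatorname{tr}A\to d$. By independence,
$$\mathbb E\min(\xi_1^2,n)=O(1). \tag{C.2}$$

It follows that the event $\{\max_j\xi_j\le\sqrt n\}$ has probability bounded away from zero for large $n$. On this event, $\operatorname{tr}A$ equals $\frac1n\sum_j\min(\xi_j,\sqrt n)$, a variable of variance $O(1/n)$. Consequently $\mathbb E\min(\xi_1,\sqrt n)\to d$. By (C.2), along a further subsequence $X_1$ converges in law to a vector $X$ with
$$\mathbb E|X|^2=d,\qquad\mathbb E|X|^4<\infty.$$

Below, $r$ denotes a radius with $\mathbb P(|X|=r)=0<\mathbb P(|X|\le r)$. We have
$$A\succeq\frac1n\sum_jX_jX_j^T\mathbf 1_{\{|X_j|\le r\}}\longrightarrow\mathbb E\big[XX^T\mathbf 1_{\{|X|\le r\}}\big]$$
in probability. Letting $r\to\infty$ gives $\mathbb EXX^T\preceq I_d$. The traces agree, so $\mathbb EXX^T=I_d$.

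**Step 3: fluctuations in a fixed direction.** Fix a unit vector $u$. Condition on the indices $j$ with $|X_j|>r$ and on the corresponding features. The proportion of remaining indices tends in probability to $\mathbb P(|X|\le r)$. Conditionally, $\sqrt n(u^TAu-1)$ is a constant plus $n^{-1/2}$ times a centered sum of bounded i.i.d. variables. By Lindeberg's theorem, the latter term is asymptotically Gaussian with variance
$$v(u,r)=\mathbb P(|X|\le r)\operatorname{Var}\big(\langle u,X\rangle^2\ \big|\ |X|\le r\big).$$

Let $\chi_T(x)=\min(x^{2m},T)$. The translates of $\chi_T$ are uniformly bounded and Lipschitz, so their expectations converge uniformly in the additive constant. For a centered Gaussian, the expectation is least when that constant is zero. Therefore
$$\liminf_n\mathbb E\,\chi_T\big(\sqrt n(u^TAu-1)\big)\ge\mathbb E\,\chi_T\big(\sqrt{v(u,r)}\,N_1\big).$$

**Step 4: averaging over directions.** Uniformly in $a\ge0$,
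$$n^mg(a)\ge(\kappa-o(1))\,\chi_T\big(\sqrt n(a-1)\big).$$
For $|a-1|\le n^{-1/4}$ this follows from (A.3). Outside that interval the left side tends to infinity uniformly. Apply Fatou's lemma in $u$, and let $r\to\infty$ and then $T\to\infty$. We obtain
$$\liminf_nn^m\,\mathbb E\,g(V)\ge\kappa\,(2m-1)!!\ \mathbb E\big[v(U)^m\big],\qquad v(u)=\mathbb E\langle u,X\rangle^4-1\ge0.$$
A fourth-moment average, in the spirit of the Welch bound [15], gives
$$\mathbb E\,v(U)=\frac{3\,\mathbb E|X|^4}{d(d+2)}-1\ge\frac{3d^2}{d(d+2)}-1=v_d.$$
Jensen's inequality now proves (C.1). ∎

## Appendix D. Proof of technical lemmas

### D.1 Proof of Lemma 2

The case $a=0$ is immediate, so let $a>0$. Write
$$k=2m,\qquad\lambda=\lambda(a),\qquad\mu=\log(1+m/d),\qquad M=e^{d\mu}\ge m+1\ge2.$$
Note that $\max(a,1/a)\le4e^\lambda$. We will estimate $g$ up to powers of $M$, and absorb those powers by rescaling $\lambda$.

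**Step 1: the beta distribution.** Let $\Psi(x)=\frac{(d)_m}{m!}(1-e^{-x})^m$. The beta density gives
$$e^{-dx}\Psi(x)\le G(x)\le\Psi(x). \tag{D.1}$$
For $0<x\le\mu$,
$$\frac{\Psi(x/2)}{\Psi(x)}=(1+e^{-x/2})^{-m}\le\exp\big(-\tfrac m2e^{-\mu/2}\big)\le M^{-1/2},$$
because $me^{-\mu/2}=2d\sinh(\mu/2)\ge d\mu$. Hence, for every integer $l\ge0$,
$$\Psi(4^{-l}x)\le M^{-l}\Psi(x),\qquad0\le x\le\mu. \tag{D.2}$$
By (B.1) and $d\mu\ge\log2$, we also have
$$\mathbb ES=\sum_{j<m}\frac1{d+j}\le\frac1d+\mu\le3\mu. \tag{D.3}$$

**Step 2: Laguerre functions.** Let $\beta=d-\frac12$, and define
$$\psi_j(\rho)=\Big(\frac{2\,j!}{\Gamma(j+\beta)}\Big)^{1/2}\rho^{d-1}e^{-\rho^2/2}L_j^{(\beta-1)}(\rho^2),\qquad\rho>0.$$
These functions are orthonormal in $L^2(0,\infty)$. By [14, §5.1], they satisfy
$$-\psi_j''+\big(\rho^2+\alpha^2\rho^{-2}\big)\psi_j=(4j+2d-1)\psi_j,\qquad\alpha=\sqrt{(d-1)(d-2)}.$$
We have $\rho^2+\alpha^2\rho^{-2}\ge2\alpha+(\rho-\sqrt\alpha)^2$ and $\alpha\ge d-2$. Multiplying the equation by $\psi_j$ and integrating by parts gives
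$$\|\psi_j'\|_2^2+\|(\rho-\sqrt\alpha)\psi_j\|_2^2\le4j+3.$$
Now use $\|\psi_j\|_\infty^2\le2\|\psi_j\|_2\|\psi_j'\|_2$, and Cauchy–Schwarz with the weight $1+(\rho-\sqrt\alpha)^2$. This yields the dimension-free bounds
$$\|\psi_j\|_\infty\le4\sqrt{j+1},\qquad\|\psi_j\|_1\le4\sqrt{j+1}. \tag{D.4}$$

Let $F_a$ be the density of $\sqrt a\,|N|$. Since $F_1=\psi_0/\|\psi_0\|_1$ and $1\le\|\psi_0\|_1\|\psi_0\|_\infty$, scaling gives
$$\tfrac14a^{-1/4}\le\|F_a\|_2\le4a^{-1/4},\qquad\|F_a\|_\infty\le16a^{-1/2}. \tag{D.5}$$
Put $t=\frac{1-a}{1+a}$, so that $t^2=1-e^{-\lambda}$, and let $b_j=\sqrt{(\beta)_j/j!}$. The generating function
$$\sum_jt^jL_j^{(\beta-1)}(y)=(1-t)^{-\beta}e^{-yt/(1-t)}$$
and the identity $\sum_jb_j^2t^{2j}=e^{\beta\lambda}$ show that
$$F_a=\|F_a\|_2\,e^{-\beta\lambda/2}\sum_{j\ge0}b_jt^j\psi_j. \tag{D.6}$$

Let $\Pi$ be the orthogonal projection onto the span of $\psi_0,\dots,\psi_{k-1}$. This span consists of the functions $p(\rho^2)F_1(\rho)$ with $\deg p<k$. By (A.1) and (A.2), for every nonzero bounded $H\in L^2$ with $\Pi H=0$,
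$$\frac{|\langle H,F_a\rangle|}{\|H\|_\infty}\le g(a)\le\|F_a-\Pi F_a\|_1. \tag{D.7}$$

To estimate the first omitted coefficient, write
$$b_k^2=\frac{(\beta/2)_m\,((\beta+1)/2)_m}{(m!)^2}\cdot\frac{4^m}{\binom{2m}m}.$$
The last factor lies in $[1,2m]$. Both $\beta/2$ and $(\beta+1)/2$ lie in $[d/3,d]$. By (D.3),
$$\frac{(d)_m}{(d/3)_m}=\prod_{j<m}\Big(1+\frac{2d}{d+3j}\Big)\le M^6.$$
Consequently,
$$M^{-6}\Psi(\lambda)\le b_kt^k\le M\,\Psi(\lambda). \tag{D.8}$$

**Step 3: upper bound.** If $\lambda\le\mu/2$ and $j\ge k$, then
$$\frac{b_{j+1}^2}{b_j^2}\,t^2\le\Big(1+\frac dm\Big)t^2=\frac{1-e^{-\lambda}}{1-e^{-\mu}}\le\frac1{1+e^{-\mu/2}}\le\frac M{M+1}.$$
Sum the tail of (D.6) using (D.4), (D.5) and (D.8). By (D.7), we get $g(a)\le M^l\Psi(\lambda)$ for $\lambda\le\mu/2$, where $l$ is an absolute positive integer.

If $4^{l+1}\lambda\le\mu$, then (D.2) and (D.1) give
$$g(a)\le M^{-1}\Psi(4^{l+1}\lambda)\le G(4^{l+1}\lambda).$$
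Otherwise, Markov's inequality and (D.3) give $G(6\cdot4^{l+1}\lambda)\ge\frac12\ge\frac12g(a)$. This proves the upper bound.

**Step 4: lower bound.** Suppose first that $\lambda\le32\mu$, and take $H=\psi_k$ in (D.7). By (D.4)–(D.6) and (D.8), there is an absolute positive integer $l'$ with $g(a)\ge M^{-l'}\Psi(\lambda)$. By (D.2) and (D.1),
$$g(a)\ge M^{-l'}\Psi(\lambda/32)\ge G(4^{-l'}\lambda/32).$$

Suppose now that $\lambda>32\mu$. It suffices to show that $g(a)\ge c$. Let $q=\|\Pi F_a\|_2^2/\|F_a\|_2^2$. We use $t^2=(1+e^{-\lambda/2})(1-e^{-\lambda/2})$ and $me^{-\mu}\le d\mu$ to obtain
$$q\le(1+e^{-\lambda/2})^k\,e^{-\beta\lambda}\sum_{j\ge0}b_j^2(1-e^{-\lambda/2})^j\le M^2e^{-\beta\lambda/2}\le\tfrac12.$$
By (D.4), $\|\Pi F_a\|_\infty\le4k\sqrt q\,\|F_a\|_2$. Since $\beta-1\ge d/4$,
$$a^{1/2}\|\Pi F_a\|_\infty\le CM^2e^{-(\beta-1)\lambda/4}\le CM^2e^{-d\lambda/16}\le C.$$
Thus $H=F_a-\Pi F_a$ satisfies $\|H\|_\infty\le Ca^{-1/2}$ and
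$$\langle H,F_a\rangle=(1-q)\|F_a\|_2^2\ge c\,a^{-1/2}.$$
Now (D.7) gives $g(a)\ge c$. ∎

### D.2 Proof of Lemma 3

We first prove a self-normalized bound in the plane.

**Lemma 4.** *For any i.i.d. complex random variables $\zeta_1,\dots,\zeta_n$ and any $0\le s<1$,*
$$\mathbb P\Big(\Big|\sum_j\zeta_j\Big|\ge s\sum_j|\zeta_j|\Big)\ge c\,(1-s^2)^{Cn}.$$

*Proof.* Let $\varepsilon_j$ be independent random signs. For real $w_1,\dots,w_n$ and $0<r\le1$, we claim that
$$\mathbb P\Big(\sum_j\varepsilon_jw_j\ge\frac r4\sum_j|w_j|\Big)\ge\frac1{32}\,9^{-nr^2}. \tag{D.9}$$
Estimates of this kind are due to Montgomery-Smith [9]; we include the standard moment argument.

Assume $w_j\ge0$ and $\sum_jw_j=1$. Put $Q=\sum_j\varepsilon_jw_j$ and $l=\lceil nr^2\rceil\le n$. Averaging over cyclic shifts of the weights gives $\|Q\|_{2l}\ge\frac1n\|\sum_j\varepsilon_j\|_{2l}$. Moreover,
$$\mathbb E\Big(\sum_j\varepsilon_j\Big)^{2l}\ge\binom nl\frac{(2l)!}{2^l}\ge\Big(\frac{nl}4\Big)^l.$$
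Hence $\|Q\|_{2l}\ge r/2$. The hypercontractive inequality $\|Q\|_q\le\sqrt{(q-1)/(p-1)}\,\|Q\|_p$, valid for $1<p\le q$ [12], gives $\mathbb EQ^{4l}\le9^l(\mathbb EQ^{2l})^2$. The Paley–Zygmund inequality for $Q^{2l}$, together with symmetry, yields $\mathbb P(Q\ge r/4)\ge\frac9{32}9^{-l}$. This proves (D.9).

*The case $s\le1/64$.* Take $2n$ i.i.d. copies and set
$$T=\sum_{j\le2n}|\zeta_j|,\qquad\Sigma=\sum_{j\le2n}\zeta_j,\qquad\Delta_j=\zeta_j-\zeta_{n+j},\qquad D=\sum_{j\le n}|\Delta_j|.$$
The average of $D$ over all permutations of the sample is
$$\frac{n}{2n(2n-1)}\sum_{i,j}|\zeta_i-\zeta_j|\ge\frac1{4n}\sum_i|2n\zeta_i-\Sigma|\ge\frac{T-|\Sigma|}2.$$
So $D+|\Sigma|$ has average at least $T/2$, and it never exceeds $2T$. By exchangeability,
$$\mathbb P\big(D+|\Sigma|\ge T/4\big)\ge\tfrac17.$$

Define $\tilde\zeta_j=\zeta_j$ if $\varepsilon_j=1$, and $\tilde\zeta_j=\zeta_{n+j}$ otherwise. This is again an i.i.d. sample from the same law, and
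$$2\sum_{j\le n}\tilde\zeta_j=\Sigma+\sum_{j\le n}\varepsilon_j\Delta_j.$$
Condition on a sample with $D+|\Sigma|\ge T/4$. For one of $\Lambda=\operatorname{Re}$ and $\Lambda=\operatorname{Im}$, we have $|\Lambda\Sigma|+\sum_j|\Lambda\Delta_j|\ge T/8$. Apply (D.9) to the weights $\pm\Lambda\Delta_j$, with the common sign chosen to be that of $\Lambda\Sigma$. With conditional probability at least $9^{-nr^2}/32$,
$$\Big|\sum_j\tilde\zeta_j\Big|\ge\frac{rT}{64}\ge\frac r{64}\sum_j|\tilde\zeta_j|.$$
Taking $r=64s$ and using $1-s^2\le e^{-s^2}$ proves this case.

*The case $s>1/64$.* Averaging over $\varphi$ shows that some fixed $\varphi$ satisfies
$$\mathbb P\big(\operatorname{Re}(e^{-i\varphi}\zeta_1)\ge s|\zeta_1|\big)\ge\frac{\arccos s}\pi\ge\frac{\sqrt{1-s^2}}\pi\ge(1-s^2)^C.$$
The required event occurs when all $n$ variables lie in this sector. ∎

We return to Lemma 3. Generate $U$ as $e\cos\Theta+e'\sin\Theta$, where $(e,e')$ is a uniformly random orthonormal pair and $\Theta$ is an independent uniform angle. This uses $d\ge2$. Condition on $(e,e')$, and set
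$$\zeta_j=\big(\langle e,X_j\rangle+i\langle e',X_j\rangle\big)^2,\qquad\eta=\frac1{2n}\sum_j|\zeta_j|,\qquad\delta=\frac{|\sum_j\zeta_j|}{\sum_j|\zeta_j|},$$
with $\delta=1$ if $\eta=0$. The $\zeta_j$ are i.i.d., and
$$\langle U,X_j\rangle^2=\tfrac12\big(|\zeta_j|+\operatorname{Re}(e^{-2i\Theta}\zeta_j)\big).$$
Hence both variables $V_\pm=\eta(1\pm\delta\cos\Theta')$ have the law of $V$, where $\Theta'$ is a uniform angle independent of the $\zeta_j$.

Given $x\ge0$, choose $z\in[0,1)$ with $1-z^2=e^{-4x}$. Consider the event
$$E=\Big\{\delta\ge\frac{2z}{1+z^2},\quad\cos\Theta'\ge\frac{1+z^2}2\Big\}.$$
We have $1-\big(\frac{2z}{1+z^2}\big)^2\ge(1-z^2)^4$, and $\arccos y\ge1-y$ on $[0,1]$. Lemma 4 therefore gives
$$\mathbb P(E)\ge c\,(1-z^2)^{Cn}\cdot\frac{1-z^2}{2\pi}\ge c\,e^{-Cnx}.$$

On $E$ we have $\delta\cos\Theta'\ge z$. If $V_-=0$, then $\lambda(V_-)=\infty$. Otherwise $V_+/V_-\ge(1+z)/(1-z)$, so one of $|\log V_\pm|$ is at least $w=\operatorname{artanh}z$. Since $e^{\lambda(a)}=\cosh^2(\frac12\log a)$ and $\cosh w=e^{2x}$,
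$$\max_\pm e^{\lambda(V_\pm)}\ge\cosh^2(w/2)=\frac{1+e^{2x}}2\ge e^x.$$
Thus $2\,\mathbb P(\lambda(V)\ge x)\ge\mathbb P(E)$. Averaging over $(e,e')$ completes the proof. ∎
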